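# Coded initialization removes the implicit curriculum of progressive distillation on sparse parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive distillation trains a student on successive checkpoints of a teacher. On $d$-sparse parity over $n$ uniform bits, it has been argued to bypass the statistical query (SQ) barrier, because intermediate checkpoints correlate with low-degree monomials of the support. We show that the teacher's initialization can restore the barrier.

Copy a standard initialization $K$ times, and flip the input signs of the copies by the words of a random linear code. Train the teacher on population gradients by any equivariant method, such as gradient descent or Adam. An SQ student that does not see the initialization then has cost $\Omega(\min\{K/n,\binom nd\})$, even with the exact logits of every checkpoint. For even $d$ and large odd $n$, we prove two further results. The bound is tight up to a fixed polynomial in $n$. There is also a two-stage ReLU teacher of width $O(2^d)$ that, with probability $0.99$, reaches zero loss while every checkpoint is a known multiple of the label. Both negative results extend to large minibatches with suitably rounded gradients.

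## 1. Introduction

A fully trained teacher can be a poor source of supervision, and a common remedy is to distill from its intermediate checkpoints. Anonymous (n.d.), abbreviated PD below, explain this remedy on sparse parity; see also Panigrahi et al. (2025). In their account, the teacher briefly correlates with individual variables of the support. These correlations form an *implicit curriculum* that lets a small student avoid the $n^{\Omega(d)}$ cost of learning from labels.

We ask how far this conclusion extends. Does every teacher that learns a parity by gradient descent also teach it, if the student may use all checkpoints and any temperature? The lower bounds in these papers do not decide this. They concern the final checkpoint and rely on its closeness to the label. Closeness says nothing about the middle of training, or about a student that subtracts the label and magnifies the remainder.

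We answer the question negatively, using an exact symmetry that survives any processing of the logits. The symmetry comes from a *coded initialization*, which is drawn without knowledge of the support.

1. **A lower bound for the whole trajectory** (Theorem 3.1). For a hidden initialization with a code of size $K$, and any equivariant training rule, SQ students have cost $\Omega(\min\{K/n,\binom nd\})$. The teacher's depth, loss and training time are arbitrary.
2. **A matching student** (Theorem 3.2). Let $d$ be even and $n$ large and odd. If our ReLU teacher begins with a small first-layer gradient step, cost $Kn^{O(1)}$ suffices, however wide the teacher is.
3. **A narrow teacher with no curriculum** (Theorem 4.1). For such $d$ and $n$, a variant of PD's two-stage teacher learns the parity at width $O(2^d)$, with probability $0.99$. All its outputs can then be computed from the label, so this result applies to non-SQ students too.

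**Related works.** PD build on the analysis of parity learning by Barak et al. (2022), whose gradient computation we use. Gupta and Karmalkar (2025) extract a curriculum from hidden layers, which our students cannot see. Their lower bound is also for the final checkpoint. Their use of random fluctuations in Fourier coefficients is close in spirit to our upper bound. Ghazi et al. (2026) protect a single model from distillation by corrupting its answers. Our teachers answer exactly at every checkpoint, but only on uniform inputs.

That training preserves symmetry is well known. Hajjar and Chizat (2022) prove it at infinite width, and Zhou et al. (2026) copy neurons over all sign flips as a proof device. We use a small random subgroup instead, which is a classical source of limited independence (Alon et al., 1986). Our average over signed permutations follows Abbe and Boix-Adserà (2022), who use it to bound an equivariant learner. Here the equivariant learner is the teacher, and the bound is on its students. Kou et al. (2024) use a balanced set of $2^d$ neurons to represent parity, and a dead zone to erase small gradients. Both ideas enter our narrow teacher.

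## 2. Setup

The input $x$ is uniform on $\{\pm1\}^n$, and products of vectors are coordinatewise. Write $\chi_A(x)=\prod_{i\in A}x_i$ and $\hat f(A)=\mathbb E[f\chi_A]$. In **sparse parity**, the label is $y=\chi_S$ for an unknown set $S$ of size $d$.

**Extension to hierarchical parity.** Our lower bound also covers labels that are a fixed function of the parities of $J$ disjoint $d$-sets. The decision tree in PD's experiments has $J=7$.

### 2.1. Distillation strategies

Collect the label and the logits of all checkpoints in
$$F(x)=\big(y(x),f^{(0)}(x),\dots,f^{(T)}(x)\big).$$
An **SQ student** adaptively chooses $q$ functions $Q$ with values in $[-1,1]$. For each, an oracle returns $\mathbb E\,Q(x,F(x))$ to within a tolerance $\tau$ (Kearns, 1998). The student's **cost** is $(q+1)/\tau^2$. It knows the training rule and the law of the initialization, but not the realized weights.

Queries need not be continuous in the logits. The model therefore includes one-shot and progressive distillation, every temperature, hard labels, and differences of checkpoints. Gradient descent with bounded per-example gradients and gradient error $\tau$ uses one query per parameter per step.

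### 2.2. Teachers

A teacher $\theta$ is a multiset of *blocks* whose outputs are added. A block $(W,\xi)$ sees the input only through $Wx$, and $\xi$ holds its other parameters. A block may be a neuron or a deep network. For a signed permutation matrix $P$, let $P\theta$ replace each $W$ by $WP^{-1}$.

A training rule maps an initialization and a target to a trajectory $F[\theta,y]$. It is **equivariant** if
$$F[P\theta,\;y\circ P^{-1}]=F[\theta,y]\circ P^{-1}\quad\text{for every }P. \tag{1}$$
This change of variables only permutes and negates parameters, and it acts in the same way on population gradients. So gradient descent, momentum, Adam and sign descent on the population loss are equivariant. They remain so with weight decay and layerwise schedules.

**Coded initialization.** Draw $\theta_{\rm base}$ from a law invariant under signed permutations, such as a Gaussian or Rademacher initialization. Independently draw uniform $g_1,\dots,g_r\in\{\pm1\}^n$, and put $K=2^r$. Define
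$$c_z=\prod_{i}g_i^{z_i}\quad(z\in\{0,1\}^r),\qquad \theta=\biguplus_z \operatorname{diag}(c_z)\,\theta_{\rm base}.$$
The copies are trained as separate parameters. The case $K=1$ is the original initialization.

**The ReLU teacher.** Our examples use $f(x)=\sum_{i=1}^m a_i\,\sigma(\langle w_i,x\rangle+\tfrac12)$, with $\sigma$ the ReLU and each neuron a block. The loss is $\mathcal L=\mathbb E\max(0,1-yf)$. A *seed* $w\in\{\pm1\}^n$ contributes the four neurons $(w_i,a_i)=(\pm w,\pm1/m)$. The base has $L$ independent uniform seeds $h_l$. The coded teacher thus has $M=KL$ seeds $h_lc_z$ and width $m=4M$.

## 3. The Code Size Sets the Cost of Distillation

**Theorem 3.1 (Informal version of Theorem B.2).** *Let $S$ be uniformly random, with $d\le n/2$. Train a coded teacher by any equivariant rule. An SQ student that exceeds accuracy $\frac12+\tau$ with probability at least $\frac12$, against every valid oracle, has cost at least $\frac1{16}\min\{K/n,\binom nd\}$.*

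For $K\ge n\binom nd$, the entire trajectory therefore saves at most a constant factor over exhaustive search with labels. The dependence on $K$ is nearly optimal.

**Theorem 3.2 (Informal version of Theorem B.6).** *Let $d$ be even and $n>10^7d^2$ be odd. Suppose the coded ReLU teacher begins with a small population gradient step on its first layer. For every $K$ and $L$, an SQ student recovers $S$ with probability $0.97$, at cost $O(\min\{n^{16}K,\binom nd\})$.*

Neither bound involves $L$. Two teachers with the same width and the same training rule can thus have distillation costs $n^{O(1)}$ and $\Omega(\binom nd)$.

Coding need not harm the teacher. For Lipschitz mean-field dynamics over a fixed number of steps, coded and uncoded teachers approach the same trajectory as $L\to\infty$ (Proposition C.2).

## 4. Mechanistic Understanding: The Curriculum Requires Broken Symmetry

### 4.1. Why the monomials disappear

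Flipping two coordinates $i,j\in S$ preserves the label and negates $x_i$. A teacher that correlates with $x_i$ has therefore broken a symmetry of the task. Equivariant training cannot break a symmetry shared by the task and the initialization. A coded initialization shares a random group of such symmetries. Any fixed monomial other than $1$ and $\chi_S$ is invariant under this group with probability at most $2/K$. Every non-invariant monomial is uncorrelated with every function of the trajectory.

The same flip shows that, for $d\ge2$ and a sign-invariant initialization law, $\mathbb E_x[f^{(t)}(x)x_i]$ is symmetrically distributed about zero. The positive, high-probability lower bound on this quantity in PD's Lemma B.5 therefore cannot hold as written. Its proof fixes signs separately for each neuron. We do not use that lemma, and our student works with squared correlations.

### 4.2. A narrow teacher with no curriculum

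Training can enlarge the symmetry group. Once the off-support weights are exactly zero, a code that covers all sign patterns on $S$ makes the teacher invariant under every sign symmetry of the task. The algorithm below reaches that state while its output is still zero.

**Algorithm 1 (2-stage training).**

1. Take three *reset steps* $w_i\leftarrow-\eta_t\nabla_{w_i}\mathcal L$. These are gradient steps with full weight decay.
2. Take $T_2$ gradient steps on the output weights $a_i$.

**Theorem 4.1 (Informal version of Theorem B.4).** *Let $d$ be even and $n\ge6d^2\ln n$ be odd. With probability at least $0.99$, Algorithm 1 trains a coded ReLU teacher of width $2^{d+9}$ to zero loss, and every checkpoint equals $\beta_ty$ for a fixed, known sequence $\beta_t$. A version with rounded minibatch gradients achieves the same with $\tilde O(n^{d-1})$ samples, for fixed $d$ and $T_2$.*

Any student of this teacher can be simulated from labeled examples, even if the initialization is public. With independent seeds, the same algorithm does produce a low-degree curriculum (Remark B.5).

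**Remark 4.2.** Besides the code, this teacher differs from PD's in using one bias value, four neurons per seed, and either three reset steps or rounding. Our negative results do not cover unrounded SGD, whose noise breaks the symmetry. They are consistent with PD's experiments, which use no code and batch size one.

## 5. Conclusion

A teacher can learn the features of a sparse parity by gradient descent without exposing them in its outputs. More checkpoints or a better temperature cannot repair this. Guarantees for progressive distillation on this task must use a source of asymmetry, such as independence among neurons or gradient noise. How much unrounded SGD noise restores the curriculum of a coded teacher remains open.

## References

Abbe, E. and Boix-Adserà, E. On the non-universality of deep learning: quantifying the cost of symmetry. arXiv:2208.03113, 2022.

Alon, N., Babai, L., and Itai, A. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 1986.

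Anonymous. Progressive distillation improves feature learning via implicit curriculum. Manuscript, n.d.

Barak, B., Edelman, B., Goel, S., Kakade, S., Malach, E., and Zhang, C. Hidden progress in deep learning: SGD learns parities near the computational limit. *NeurIPS*, 2022.

Ghazi, B., Manurangsi, P., and Steinke, T. Is preventing model distillation possible? A theoretical perspective. arXiv:2612.45912, 2026.

Gupta, S. and Karmalkar, S. Efficient knowledge distillation via curriculum extraction. arXiv:2503.17494, 2025.

Hajjar, K. and Chizat, L. On the symmetries in the dynamics of wide two-layer neural networks. arXiv:2211.08771, 2022.

Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. Reproducibility in learning. *STOC*, 2022.

Kearns, M. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.

Kou, Y., Chen, Z., Gu, Q., and Kakade, S. Matching the statistical query lower bound for $k$-sparse parity problems with sign stochastic gradient descent. *NeurIPS*, 2024.

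Mei, S., Montanari, A., and Nguyen, P.-M. A mean field view of the landscape of two-layer neural networks. *PNAS*, 2018.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Panigrahi, A., Liu, B., Malladi, S., Risteski, A., and Goel, S. Progressive distillation induces an implicit curriculum. *ICLR*, 2025.

Zhou, M., Xu, W., Du, S. S., and Fazel, M. Learning orthogonal multi-index models beyond small initialization: incremental learning, competitive dynamics and symmetry. arXiv:2609.10879, 2026.

## A. Additional background

**Majority.** For odd $n$, let $\zeta_j$ be the Fourier coefficient of $\mathrm{Maj}(x)=\operatorname{sign}\sum_ix_i$ on a set of size $j$. The formulas and the monotonicity of level weights in O'Donnell (2014, Section 5.3) give, for odd $j\le n-2$,
$$\frac{\zeta_{j+2}}{\zeta_j}=-\frac{j}{n-j-1},\qquad \binom nj\zeta_j^2\ge\frac{4}{\pi j2^j}\binom{j-1}{(j-1)/2}\ge\frac1{2j^2}. \tag{2}$$

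**Random codes.** Let $C=\{c_z\}$ and $C^\perp=\{B:\chi_B(g_i)=1\text{ for all }i\}$. A nonempty $B$ lies in $C^\perp$ with probability $1/K$. For the ReLU teacher, define
$$Z_B=\sum_{\text{seeds }w}\chi_B(w)=K\,\mathbf 1[B\in C^\perp]\sum_{l=1}^L\chi_B(h_l),\qquad X_B=Z_B^2/M.$$
Two distinct nonconstant characters of a uniform vector are independent. Hence, over nonempty sets $B$,
$$\text{the }X_B\text{ are pairwise independent},\qquad \mathbb EX_B=1,\qquad \mathbb EX_B^2\le3K. \tag{3}$$

## B. Formalization of Sections 3 and 4

### B.1. Lower bound for all checkpoints

**Lemma B.1.** *Let the rule be equivariant. Suppose $u\in\{\pm1\}^n$ satisfies $\operatorname{diag}(u)\theta=\theta$ and $y(ux)=y(x)$ for all $x$. Then $F(ux)=F(x)$ for all $x$. If $\chi_A(u)=-1$, then $\mathbb E[\chi_A(x)\mid F(x)]=0$.*

*Proof.* Apply (1) with $P=\operatorname{diag}(u)$. The map $x\mapsto ux$ then permutes each level set of $F$ and negates $\chi_A$. ∎

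**Theorem B.2.** *Let $y$ be a fixed function of $\chi_{S_1},\dots,\chi_{S_J}$, where the $S_j$ are uniformly random disjoint $d$-sets and $Jd\le n/2$. Let $p^*$ be the probability of the most likely label. Train an independently drawn coded initialization by an equivariant rule. There is a valid oracle of tolerance $\tau$ against which every $q$-query student outputs a predictor $\hat y$ satisfying*
$$\Pr\Big[\Pr_x[\hat y(x)=y(x)]>p^*+\tau\Big]\le\frac{4^J(q+1)}{\tau^2}\left(\frac nK+\frac1{\binom nd}\right).$$

*Proof.* The numerical values of the logits could themselves carry information. We first realize the experiment in a way that lets us condition on their distribution.

**Randomizing the coordinates.** Fix one choice of the sets $S_j$, with target $y_0$. Let $V$ be the family of their $2^J$ unions, including $\emptyset$. Let $U=\{u:\chi_{S_j}(u)=1\text{ for all }j\}$. Independently draw a coded initialization $\theta_0$ with code $C$, a uniform $u\in U$, and a uniform permutation $\pi$. Define $P$ by $(Px)_{\pi(i)}=u_ix_i$.

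For fixed $P$, the teacher $P\theta_0$ is the coded initialization with base $P\theta_{\rm base}$ and permuted generators. Its law does not depend on $P$. The target $y_0\circ P^{-1}$ is $y_0$ with each $S_j$ replaced by $\pi S_j$. So $(P\theta_0,y_0\circ P^{-1})$ has the joint law in the theorem.

Put $F_0=F[\theta_0,y_0]$. By (1), the student's example $(x,F(x))$ is distributed as $(Px,F_0(x))$. Condition on $\theta_0$, its generators, and the student's random bits. Only $P$ remains random.

**One query.** Let $H=C\cap U$ and $H^\perp=\{A:\chi_A\equiv1\text{ on }H\}$. Each element of $H$ preserves $\theta_0$ and $y_0$. By Lemma B.1, $\mathbb E[\chi_A\mid F_0]=0$ for $A\notin H^\perp$.

Expand a fixed query as $Q(x,z)=\sum_A\hat Q_z(A)\chi_A(x)$. Since $\chi_{\pi A}(Px)=\chi_A(u)\chi_A(x)$,
$$\mathbb E_xQ(Px,F_0(x))=\sum_{A\in H^\perp}\chi_A(u)\,t_A,\qquad t_A=\mathbb E_x\big[\hat Q_{F_0(x)}(\pi A)\,\chi_A(x)\big].$$
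Call $t_\emptyset$ the *null answer*. It equals $\mathbb E\,Q(x',F(x))$ for independent $x,x'$, and it does not depend on $P$. Let $D$ be the sum of the other terms.

We have $\mathbb E_u[\chi_A(u)\chi_{A'}(u)]=\mathbf 1[A\triangle A'\in V]$. Cauchy–Schwarz within each coset of $V$ gives
$$\mathbb E_uD^2\le2^J\sum_{\emptyset\ne A\in H^\perp}t_A^2.$$
Jensen's inequality and Parseval's identity give
$$\mathbb E_\pi t_A^2\le\mathbb E_x\mathbb E_\pi\hat Q_{F_0(x)}(\pi A)^2\le\binom n{|A|}^{-1}.$$
Therefore
$$\Pr_P[|D|>\tau]\le\frac{2^J\rho}{\tau^2},\qquad \rho=\sum_{\emptyset\ne A\in H^\perp}\binom n{|A|}^{-1}. \tag{4}$$

**Adaptive queries.** The oracle returns the null answer when it is within $\tau$ of the truth, and otherwise returns the truth. Running the student on null answers gives $q$ queries and a predictor $\hat y$, none of which depends on $P$. Add the query $\mathbf 1[\hat y(x)=y]$, whose null answer is at most $p^*$.

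If all $q+1$ queries have $|D|\le\tau$, the actual run is this null run, and its accuracy is at most $p^*+\tau$. By (4), this fails with probability at most $2^J(q+1)\rho/\tau^2$.

**Averaging over the code.** By linear duality over $\mathbb F_2$, $A\in H^\perp$ exactly when $A\triangle B\in C^\perp$ for some $B\in V$. For $A\notin V$, this has probability at most $2^J/K$. Such sets contribute at most $2^J/K$ to $\mathbb E\rho$ at each of the $n$ possible sizes. The nonempty members of $V$ have size between $d$ and $n/2$, so they contribute at most $2^J/\binom nd$. Thus $\mathbb E\rho\le2^J\big(n/K+1/\binom nd\big)$. ∎

### B.2. First stage analysis for the teacher

In the rest of Appendix B, $d\ge2$ is even, $n$ is odd, and the teacher is the ReLU teacher. Define
$$G(w)=\mathbb E\big[\chi_S(x)\,\mathbf 1[\langle w,x\rangle+\tfrac12>0]\,x\big].$$
When $|f|<1$ everywhere, $-\nabla_{w_i}\mathcal L=a_iG(w_i)$. For a sign vector $u$, substituting $ux$ for $x$ gives
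$$G(uw)=\chi_S(u)\,u\,G(w). \tag{5}$$
At $w=\mathbf 1$, the indicator equals $(1+\mathrm{Maj})/2$. As in Barak et al. (2022), (2) then gives
$$G(\mathbf 1)=\tfrac12\zeta_{d-1}\,\ell,\qquad \ell=\mathbf 1_S-\gamma\mathbf 1_{S^c},\qquad \gamma=\frac{d-1}{n-d}. \tag{6}$$
All our assumptions imply $n\ge d^2$, and hence $\gamma\le d/n$.

We need two more constants. Let $\Sigma=\sum_{i\in S}x_i$, $I=\mathbf 1[\Sigma\ge0]$, and $\varphi=\sigma((\Sigma+1)/2)=I\cdot(\Sigma+1)/2$. Write $d=2e$, and recall that $\sum_{j\le t}(-1)^j\binom pj=(-1)^t\binom{p-1}t$. For $i\in S$, conditioning on $x_i$ gives
$$\mu:=\hat I(S\setminus\{i\})=\frac{(-1)^e}{2^d}\left[\binom{d-2}{e}-\binom{d-2}{e-1}\right]=\frac{(-1)^{e-1}}{e\,2^d}\binom{d-2}{e-1}.$$
In particular, $|\mu|\ge1/(2d^2)$. Likewise, $\hat I(S)=(-1)^e2^{-d}\binom{d-1}e=-(d-1)\mu$. Therefore
$$\kappa:=\hat\varphi(S)=\tfrac12\big(d\mu+\hat I(S)\big)=\mu/2.$$

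**Lemma B.3.** *Suppose $n\ge6d^2\ln n$. There are step sizes, depending only on $n,d,m$, such that $f\equiv0$ throughout the first stage of Algorithm 1. At its end, the neurons of each seed $w$ are $(\pm\frac12w\mathbf 1_S,\pm1/m)$.*

*Proof.* Say that the teacher has *profile* $v$ if each seed $w$ has the four neurons $(\pm wv,\pm1/m)$. The profiles $v$ and $-v$ describe the same teacher. Such a teacher has $f\equiv0$. By (5) and the evenness of $d$, a reset step changes its profile to $(\eta/m)G(v)$.

The initial profile is $\mathbf 1$. Put $v_\epsilon=\frac12(\mathbf 1_S+\epsilon\mathbf 1_{S^c})$. By (6), the step size $m/|\zeta_{d-1}|$ produces the profile $v_{-\gamma}$.

Let $\Sigma'=\sum_{i\notin S}x_i$. The preactivation of $v_\epsilon$ is $(\Sigma+1+\epsilon\Sigma')/2$. Since $\Sigma+1$ is odd, the activation indicator equals $I$ whenever $|\epsilon\Sigma'|<1$. Also, $\mathbb E[\chi_SIx]=\mu\mathbf 1_S$. Hoeffding's inequality gives
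$$\Delta:=\Pr[\gamma|\Sigma'|\ge1]\le2\exp\left(-\frac{n-d}{2(d-1)^2}\right)\le2\exp\left(-\frac n{2d^2}\right)\le\frac2{n^3}<\frac{|\mu|}n.$$
By permutation symmetry, $G(v_{-\gamma})=\mu'\mathbf 1_S+\mu''\mathbf 1_{S^c}$, where $\mu',\mu''$ depend only on $n,d$. Both $|\mu'-\mu|$ and $|\mu''|$ are at most $\Delta$. The second step, of size $m/(2|\mu'|)$, produces $v_\epsilon$ with
$$|\epsilon|\le\frac{\Delta}{|\mu|-\Delta}<\frac1{n-1}.$$
Now $|\epsilon\Sigma'|<1$ on every input, so $G(v_\epsilon)=\mu\mathbf 1_S$ exactly. The third step, of size $m/(2|\mu|)$, produces $v_0$. ∎

### B.3. Second stage analysis for the teacher

**Theorem B.4.** *Let $d$ be even and $n\ge6d^2\ln n$ be odd. Fix $S$, and run the first stage as in Lemma B.3. With probability at least $1-2^d/K$ over the initialization, the following hold.*

1. *With output step size $\eta=1/(m\kappa^2T_2)$, the checkpoint after $t\le T_2$ second-stage steps is $(t/T_2)\,y$. The final loss is zero.*
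2. *If the second stage is replaced by any equivariant rule started from the first-stage weights, every checkpoint is $\alpha_t+\beta_ty$. The constants depend on neither $S$ nor the seeds.*
3. *Use one reset step, fresh minibatches, and the rounding specified in the proof. Batch sizes $O(n^{d-1}\log(mn/\delta))$ in the first stage and $O(d^6\log(mT_2/\delta))$ in the second suffice for the following. With probability at least $1-\delta$ over the samples, the first-stage output is zero and conclusion 1 holds.*

*Proof.* With probability at least $1-2^d/K$, no nonempty subset of $S$ lies in $C^\perp$. The restriction of $z\mapsto c_z$ to the coordinates in $S$ is then a surjective homomorphism. So every sign pattern on $S$ occurs equally often among the seeds.

The first stage therefore ends at a fixed multiset $\theta_S^*$. It contains each neuron $(u/2,\pm1/m)$, for $u\in\{\pm1\}^S\times\{0\}^{S^c}$, exactly $m/2^{d+1}$ times. The feature of this neuron is $\varphi(ux)$.

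For part 1, suppose $f=\beta y$ with $0\le\beta<1$. The output weight of this neuron increases by $\eta\,\mathbb E_x[y\,\varphi(ux)]=\eta\kappa\chi_S(u)$. Hence $f(x)$ increases by
$$\eta\kappa m\,\mathbb E_u[\chi_S(u)\varphi(ux)]=\eta m\kappa^2\chi_S(x)=y(x)/T_2.$$
Induction from $\beta=0$ proves the claim.

For part 2, every sign flip fixes $\theta_S^*$. By Lemma B.1, $F$ is invariant under all flips that preserve $\chi_S$. These act transitively on each label class, so $f^{(t)}=\alpha_t+\beta_ty$. A permutation carrying $S$ to $S'$ carries $\theta_S^*$ to $\theta_{S'}^*$. By (1), the constants are the same for every support.

For part 3, round each first-stage gradient coordinate to the nearest multiple of $b=|\zeta_{d-1}|/(2m)$. By (5) and (6), its population value is $\pm b$ on $S$ and $\pm\gamma b$ elsewhere, with $\gamma<1/4$. If all sampling errors are below $b/4$, one reset step of size $m/|\zeta_{d-1}|$ gives the profile $v_0$ exactly.

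Per-example coordinates are bounded by $1/m$. By Hoeffding's inequality and a union bound, $O(\zeta_{d-1}^{-2}\log(mn/\delta))$ samples suffice. By (2), $\zeta_{d-1}^{-2}=O(n^{d-1})$.

In the second stage, round to the nearest multiple of $|\kappa|\ge1/(4d^2)$. Population coordinates equal $\pm\kappa$, and per-example coordinates are bounded by $d$. The stated batch size makes every sampling error smaller than $|\kappa|/2$, so rounding recovers each population gradient exactly. ∎

Taking $L=1$ and $K=2^{d+7}$, with $\delta=10^{-3}$ in part 3, gives Theorem 4.1.

**Remark B.5.** Suppose instead that $K=1$ and $d\ge4$. The first output step gives
$$f=4\eta\kappa\sum_{A\subseteq S,\ |A|\text{ even}}\hat\varphi(A)\,Z_{S\setminus A}\,\chi_A.$$
For a pair $A\subset S$, taking two discrete derivatives shows that $\hat\varphi(A)=\frac18\Pr\big[\sum_{i\in S\setminus A}x_i\in\{0,-2\}\big]>0$. Also, $Z_{S\setminus A}$ is a sum of $M$ independent signs. So, except with probability $O(d^2/\sqrt M)$, the pairs correlated with this checkpoint are exactly the pairs inside $S$.

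### B.4. A matching upper bound for the student

**Theorem B.6.** *Let $d$ be even and $n>10^7d^2$ be odd. Suppose the coded ReLU teacher's first update is $w_i\leftarrow w_i-\eta\nabla_{w_i}\mathcal L$, with $0<\eta\le m/(4n)$ and all other parameters fixed. There is a student that makes at most $n^4K$ queries of tolerance $n^{-6}$. For every $S$ and every valid oracle, it recovers $S$ with probability at least $0.97$.*

Exhaustive search takes $\binom nd$ queries of tolerance $1/3$, so Theorem 3.2 follows.

*Proof.* If $\binom nd\le n^4K$, use exhaustive search. Otherwise $d\ge4$ and $\binom{n-1}{d-3}\ge\binom nd/n^3>nK$. Let $k\ge2$ be the least even integer with
$$N:=\binom{n-1}{k-1}\ge10^7Kd^2.$$
Then $k\le d-2$. By minimality, $N\le n^3K$, and so $\binom nk\le n^4K$. The student makes one query for each $k$-set.

**The first checkpoint.** Initial preactivations have absolute value at least $1/2$. The update moves them by at most $1/4$, so no activation pattern changes. Let $\psi(x)=\mathrm{Maj}(x)\langle\ell,x\rangle$ and $c=\eta\zeta_{d-1}/m^2$. Summing the four neurons of each seed, using (5) and (6), gives
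$$f^{(1)}(x)=c\sum_{\text{seeds }w}\chi_S(w)\psi(wx)=c\sum_A\hat\psi(A)Z_{A\triangle S}\,\chi_A(x).$$
The number $\hat\psi(S)$ depends only on $n,d$. A query can therefore compute
$$R(x)=\frac{f^{(1)}(x)/c-M\hat\psi(S)y(x)}{\sqrt M}.$$
We have $\hat R(S)=0$, and $\hat R(A)^2=\hat\psi(A)^2X_{A\triangle S}$ for $A\ne S$.

**Its degree-$k$ coefficients.** For $|A|=k$, put $s=|A\cap S|$ and $\ell(A)=\sum_{j\in A}\ell_j=s-\gamma(k-s)$. Since $\sum_j\ell_j=1$ and $\hat\psi(A)=\sum_j\ell_j\zeta_{|A\triangle\{j\}|}$, (2) gives
$$\lambda_A:=\frac{\hat\psi(A)}{\zeta_{k-1}}=\ell(A)-\frac{k-1}{n-k}\big(1-\ell(A)\big).$$
Let $\nu=kd/n<10^{-7}$. Using $\frac{k-1}{n-k}\le\gamma\le d/n$ and $|1-\ell(A)|\le k$, we obtain $|\lambda_A-s|\le2\nu$.

**A statistic that identifies the support.** Define
$$Y_i=\frac1{N\zeta_{k-1}^2}\sum_{A\ni i,\ |A|=k}\hat R(A)^2=\frac1N\sum_{A\ni i,\ |A|=k}\lambda_A^2X_{A\triangle S}.$$
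For $i\in S$, (3) gives $\mathbb EY_i\ge(1-2\nu)^2\ge3/4$.

For a uniform $k$-set, possibly conditioned to contain some $i\notin S$, the overlap $s$ is hypergeometric. Its $j$th factorial moment is at most $\nu^j$. Hence $\mathbb Es^2\le2\nu$ and $\mathbb Es^4\le15\nu$. For $i\notin S$, this gives $\mathbb EY_i\le4\nu+8\nu^2\le1/4$.

By (3) and $\lambda_A^4\le8s^4+128\nu^4$,
$$\sum_i\operatorname{Var}Y_i\le\frac{3Kk}{N^2}\sum_{|A|=k}\lambda_A^4\le\frac{3Kk}{N^2}\cdot\frac{nN}k\cdot121\nu\le\frac{363Kd^2}N.$$
Each of the following events has probability at least $0.99$.

- Every $Y_i$ is within $1/8$ of its mean. This follows from Chebyshev's inequality.
- At most $100nN/K$ degree-$k$ coefficients of $R$ are nonzero. Each is nonzero with probability at most $1/K$, so Markov's inequality applies.
- $\|R\|_2^2\le n$. Here Markov's inequality applies because $\mathbb E\|R\|_2^2\le\|\psi\|_2^2=\|\ell\|_2^2\le d+1$.

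Assume that all three occur.

**Estimating the statistic.** Set $\epsilon=|\zeta_{k-1}|\sqrt{K/n}\,/400$. By (2) and $\binom n{k-1}\le2N$, we have $K\zeta_{k-1}^2\ge1/(4d^2n^3)$. Thus $\epsilon^2\ge4n^{-5}$.

Put $\Lambda=2n/\epsilon$. For each $k$-set $A$, query $\chi_AR/\Lambda$ clipped to $[-1,1]$, and multiply the answer by $\Lambda$. Clipping contributes error at most $\|R\|_2^2/\Lambda\le\epsilon/2$. The oracle contributes at most $\Lambda n^{-6}\le\epsilon/2$.

Replace every estimate of magnitude at most $\epsilon$ by zero. Zero coefficients are now exact, and the others have error at most $2\epsilon$. By the triangle inequality, the resulting estimate of $\sqrt{Y_i}$ has error at most
$$\frac{2\epsilon\sqrt{100nN/K}}{|\zeta_{k-1}|\sqrt N}=\frac1{20}.$$
Since $\sqrt{3/8}+0.05<0.7<\sqrt{5/8}-0.05$, thresholding at $0.7$ returns $S$. ∎

This teacher can go on to learn the parity. Its first step preserves all activation patterns and leaves $|f^{(1)}|\le1/4$. A subsequent reset step therefore acts exactly as it would at initialization, and Theorem B.4 applies to the later checkpoints when its hypotheses hold.

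## C. Minibatches and the teacher's learning curve

The first proposition uses randomized rounding in the manner of Impagliazzo et al. (2022).

**Proposition C.1.** *Take one of the gradient methods of Section 2.2, with $p$ parameters, $T$ steps, and per-example gradient coordinates bounded by $\Gamma$. Fix $b>0$. At step $t$, draw one uniform $\omega_t\in[0,1)$, and replace every gradient coordinate $g$ by*
$$\operatorname{sign}(g)\,b\,\lfloor|g|/b+\omega_t\rfloor.$$
*Put $\epsilon=b\delta/(2pT)$. With fresh batches of size at least $2\Gamma^2\epsilon^{-2}\ln(2pT/\delta)$, Theorem B.2 holds with $2\delta$ added to its bound.*

*Proof.* Rounding is odd and is the same for all coordinates. For fixed offsets, the rounded population rule is therefore equivariant. We couple it to the minibatch rule by sharing offsets.

Along the population run, all batch gradient coordinates are within $\epsilon$ of their means, except with probability $\delta$. Each $\omega_t$ is independent of the current iterate. So, except with probability $2pT\epsilon/b=\delta$, every population value $|g|/b+\omega_t$ is farther than $\epsilon/b$ from the integers.

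The population and batch floors then agree. If the signs differ, then $|g|\le\epsilon$, and both floors equal $\lfloor\omega_t\rfloor=0$. By induction, the two runs coincide. ∎

The second proposition is the standard mean-field coupling (cf. Mei et al., 2018).

**Proposition C.2.** *Let the base consist of $L$ i.i.d. blocks with a sign-invariant law. Suppose $f^{(t)}$ is the average over blocks of $\Psi(\vartheta^{(t)})\in L^2$, and each block follows $\vartheta^{(t+1)}=\Phi_t(\vartheta^{(t)},f^{(t)})$. Assume $\|\Psi\|_2\le\Lambda$, and that $\Psi$ and $\Phi_t$ are $\Lambda$-Lipschitz in each argument. Define the infinite-width trajectory by*
$$\bar f^{(t)}=\mathbb E\,\Psi(\bar\vartheta^{(t)}),\qquad\bar\vartheta^{(t+1)}=\Phi_t(\bar\vartheta^{(t)},\bar f^{(t)}),$$
*with $\bar\vartheta^{(0)}$ drawn from the block law. Then $\mathbb E\|f^{(t)}-\bar f^{(t)}\|_2=O_{\Lambda,t}(L^{-1/2})$, uniformly in $K$.*

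*Proof.* Start a copy of $\bar\vartheta$ from every block of the coded teacher. Given the code, the $L$ groups of $K$ copies are independent, and each copy has the law of $\bar\vartheta^{(t)}$. Their average output therefore has mean $\bar f^{(t)}$ and mean squared error at most $\Lambda^2/L$.

Let $\delta_t$ be the expected average distance between blocks and their copies. Let $e_t=\mathbb E\|f^{(t)}-\bar f^{(t)}\|_2$. Then
$$\delta_0=0,\qquad e_t\le\Lambda\delta_t+\Lambda/\sqrt L,\qquad\delta_{t+1}\le\Lambda(\delta_t+e_t).$$
The claim follows by induction on $t$. ∎
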